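\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\mb{\mathbf}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathbf{H}_0(\mathbf{curl};\Omega)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}

\title{Offline--Online Reduction of Constrained Maxwell Control:
Universality, Sharp Memory Bounds, and a Certified Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much information the online stage of a reduced model must keep
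for optimal control of the stationary Maxwell system, when the control obeys
box constraints and Gauss's law at the queried parameter. The main step is a
universality theorem. Let the parameters be the permittivities of $p$
homogeneous materials. By arranging these and two fixed materials in the unit
cube, the mean of one component of the optimal field can be brought uniformly
close to any function in a fixed ball of Lipschitz functions. Meanwhile the
solution manifold stays arbitrarily close to a set with exponentially decaying
Kolmogorov widths. In the worst case over arrangements, every online stage of
accuracy $\delta\le c$ therefore needs $(c/\delta)^p$ bits for this output and
$(c/\delta)^{p/2}$ bits for the optimal cost, with $c>0$ independent of $p$.
We prove upper bounds of the same orders in $\delta$ for data with $C^{1,1}$
dependence on a parameter cube and a box containing zero. For such data we
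also give a method with $N$ snapshots, exactly admissible controls, an online
certificate and error $O(N^{-1/p})$. If either constraint on the control is
removed, the output of every arrangement can be stored in
$C_p\delta^{-\theta}$ bits, with an absolute exponent $\theta$.
\end{abstract}

\section{Introduction}

The permittivities in an electromagnetic device are often uncertain or
adjustable, so that an optimal current has to be computed for many parameter
values. Reduced basis methods split this work in two. An expensive offline
stage examines the device once, and an online stage answers each query from a
small amount of stored data. The size of these data should not depend on the
mesh or on the geometric detail of the device. For linear equations this is
achieved when the coefficients are affine in the parameters and the solution
manifold is close to a space of low dimension. The aim of this paper is to
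decide what can be achieved for the control constrained Maxwell system with
Gauss's law.

Antil and Quyen \cite{AQ} proposed a reduced basis method for this problem,
following the elliptic analysis of Ali and Hinze \cite{AH}. They give residual
estimators and, for Lipschitz parameter dependence, an error bound of order
$\kappa_N^{1/2}$, where $\kappa_N$ is the fill distance of the $N$ snapshot
parameters. On a $p$-dimensional cube this is at best $N^{-1/(2p)}$. Both
papers use variational discretization \cite{Hinze}, so the reduced problem is
still posed over the full set of admissible controls. Neither provides an
offline--online decomposition, and \cite{AH} explicitly sets that question
aside.

For box constraints alone, a fully reduced certified method is given in
\cite{Bader}. Hyper-reduction for variational inequalities is developed and
reviewed in \cite{Ezzehi}. The usual obstruction to model reduction is slow
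decay of the Kolmogorov widths; see \cite{KLM} for control problems. The
obstruction found here occurs with very small widths, and it applies to
nonlinear surrogates as well. Our results are the following.
\begin{itemize}
\item \emph{Universality} (Theorem~\ref{t:univ}). On the unit cube, with
piecewise constant permittivity and all other data constant, a suitable layout
of the materials makes a fixed linear output approximate any function from a
Lipschitz ball. The radius of the ball does not depend on $p$.
\item \emph{Sharp online complexity} (Theorem~\ref{t:mem}). In the worst case
over layouts, the online memory at accuracy $\delta$ has exact order
$\delta^{-p}$ for the output and $\delta^{-p/2}$ for the optimal cost. At any
fixed small accuracy it grows at least exponentially in $p$. The hard layouts
share a reduced space of dimension $O(\log(1/\delta))$, independent of $p$.
\item \emph{A certified method} (Theorem~\ref{t:method}). Under
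Assumption~\ref{a:data}, which requires no spatial smoothness of the data, a
linear program with $N$ unknowns yields an admissible control with error
$O(N^{-1/p})$ and a certificate for that error.
\item \emph{Both constraints are responsible} (Theorem~\ref{t:both}). If the
box or Gauss's law is no longer imposed on the control, the memory for the
output of a layout has an exponent independent of $p$.
\end{itemize}

Several ideas come from other fields. General parametric convex programs are
known to have universal solution maps \cite{BDN,Jin}. There the program may be
designed freely, whereas here the equation, the cost and the bounds are fixed
and only a partition of the cube may vary. The thin barriers of
Lemma~\ref{l:barrier} are a parameterized flow version of the approximation of
anisotropic metrics and surface energies by isotropic ones \cite{BBF},
\cite[\S7]{CGN}. Convex interpolation of snapshots is used in \cite{BF}, and
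our choice of snapshots adapts the constructions of Dudley \cite{Dudley} and
Bronshtein and Ivanov \cite{BI}, written in Minty's coordinates \cite{Minty}.
A different universality of Maxwell's equations, for linear algebra, is
studied in \cite{Aug}. To our knowledge, Theorems~\ref{t:univ} and~\ref{t:mem}
are new.

Section~\ref{s:prob} formulates the problem and defines online memory.
Section~\ref{s:prel} establishes a convexity property of the optimal cost, on
which the method of Section~\ref{s:rb} rests. Section~\ref{s:univ} proves
universality, and Section~\ref{s:mem} derives the complexity bounds.

\section{Problem Formulation}\label{s:prob}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain with connected boundary,
let $D\subset\Omega$ be measurable, and let $\PP=[1,2]^p$. For $\mu\in\PP$, a
control $\mb u$ determines the electric field $\mb E$ through
\begin{equation}\label{e:state}
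\begin{cases}
\nabla\times(\sigma^{-1}(\mu)\nabla\times\mb E)=\epsilon(\mu)\mb u
 &\text{in }\Omega,\\
\nabla\cdot(\epsilon(\mu)\mb E)=\rho(\mu)&\text{in }\Omega,\\
\mb E\times\vec{\mb n}=\mb 0&\text{on }\partial\Omega.
\end{cases}
\end{equation}
Given a compact box $B\subset\R^3$, the admissible set is
\[
\mb U_{ad}(\mu)=\{\mb u\in\mb L^2(\Omega)\mid
\nabla\cdot(\epsilon(\mu)\mb u)=0,\ \ \mb u(\mb x)\in B\text{ a.e.}\}.
\]
For a fixed $\alpha>0$ we consider the problem of \cite{AQ},
\begin{equation}\tag{$\mathbb P$}
V(\mu)=\min_{\mb u\in\mb U_{ad}(\mu)}\
\frac12\int_D\epsilon(\mu)|\mb E-\mb E_d(\mu)|^2
+\frac\alpha2\int_\Omega\epsilon(\mu)|\mb u-\mb u_d(\mu)|^2 .
\end{equation}
Its solution is denoted by $(\mb u^*(\mu),\mb E^*(\mu))$. An \emph{output} is a
function $s(\mu)=l(\mb u^*(\mu),\mb E^*(\mu))$, where $l$ is a linear
functional of norm at most one on $\mb L^2(\Omega)\times\Hc$.

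We impose Gauss's law on the control at the queried parameter. This is exactly
the solvability condition for \eqref{e:state}, and it makes the admissible set
move with $\mu$. In \cite{AQ} that set is handled as if it were fixed, so we do
not use the estimates proved there. Requiring the law for all $\mu$ at once
would be a different problem, which we do not treat. In the layouts below it
would forbid any current to pass from a variable material into another
material.

\begin{assumption}\label{a:data}
The box $B$ contains $\mb 0$. There is $L\ge1$ such that
$\epsilon,\sigma^{-1}\ge 1/L$, and such that $\epsilon,\sigma^{-1}$, as maps
from $\PP$ to $L^\infty$, and $\rho,\mb E_d,\mb u_d$, as maps from $\PP$ to
$L^2$, have $C^{1,1}$ norm at most $L$.
\end{assumption}

This covers separable data with $C^{1,1}$ coefficient functions. The lower
bounds hold on a much smaller class.

\begin{definition}\label{d:layout}
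Let $\Omega=D=(0,1)^3$, $B=[-1,1]^3$, $\sigma=1$, $\rho=0$, $\mb E_d=\mb 0$ and
$\mb u_d=(1+\alpha^{-1})(1,1,1)$. A \emph{layout} is a partition of $\Omega$,
up to a null set, into finite unions of polyhedra
$\Omega_1,\dots,\Omega_{p+2}$. Its permittivity and output are
\[
\epsilon(\mb x;\mu)=\mu_q\ \text{ for }\mb x\in\Omega_q,\qquad
s(\mu)=\int_\Omega E_1^*(\mu),
\]
where $\mu_{p+1}:=1$ and $\mu_{p+2}:=2$.
\end{definition}

\begin{definition}\label{d:online}
An \emph{online stage} with $b$ bits and accuracy $\delta$ for the outputs of a
class of problems is a map $\mathcal D:\{0,1\}^b\times\PP\to\R$ such that each
problem in the class has a string $w$ with
$\sup_{\mu\in\PP}|\mathcal D(w,\mu)-s(\mu)|\le\delta$. The least such $b$ is
denoted by $b_s(\delta)$. Replacing $s$ by $V$ defines $b_V(\delta)$.
\end{definition}

The string $w$ holds everything that the offline stage passes on, such as
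reduced matrices, quadrature rules or network weights. Neither stage is limited
in computing time. Thus $b_s$ and $b_V$ are metric entropies.

\section{Preliminaries}\label{s:prel}

In this section and the next, Assumption~\ref{a:data} is in force and constants
depend only on $\Omega,B,\alpha,L,p$. In particular they are uniform over all
layouts. Unmarked norms and inner products of fields are those of $L^2$. On
vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell_1$ norm.

\subsection{Variational formulation in terms of the current}

Let $\mb Z$ be the space of divergence-free fields in $\mb L^2(\Omega)$. It is
the orthogonal complement of $\nabla H^1_0(\Omega)$. On $\mb X=\Hc\cap\mb Z$ we
have $\|\mb\Phi\|\le C\|\nabla\times\mb\Phi\|$
\cite[Corollary~3.19]{ABDG}. For a current $\mb j=\epsilon\mb u\in\mb Z$, the
weak solution of \eqref{e:state} is $\mb E=\mb E_0+\nabla\varphi$, where
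$\mb E_0\in\mb X$ and $\varphi\in H_0^1(\Omega)$ solve
\begin{equation}\label{e:weak}
(\sigma^{-1}\nabla\times\mb E_0,\nabla\times\mb\Phi)=(\mb j,\mb\Phi),\qquad
(\epsilon\nabla\varphi,\nabla\chi)=-(\rho,\chi)-(\epsilon\mb E_0,\nabla\chi)
\end{equation}
for all $\mb\Phi\in\mb X$ and $\chi\in H^1_0(\Omega)$. Both problems are
uniformly coercive. Hence $\mb E\in\Hc$ is affine in $\mb j$, with coefficients
that are $C^{1,1}$ in $\mu$ in the operator norm. The cost becomes a quadratic
function $f(\mb j,\mu)$ of $\mb j\in\mb Z$, with $C^{1,1}$ coefficients and
Hessian at least $\gamma=\alpha/L$. It is minimized over
\[
\mb K(\mu)=\{\mb j\in\mb Z\mid\mb j(\mb x)\in\epsilon(\mb x;\mu)B\text{ a.e.}\}.
\]
These sets are closed, convex and nonempty, and they lie in a fixed ball. On
this ball $f$ has bounded Lipschitz derivatives. The unique minimizer is
$\mb j^*(\mu)=\epsilon(\mu)\mb u^*(\mu)$.

\subsection{Convexity of the optimal cost}

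Put $\mb y(\mu)=(\mu,\mb j^*(\mu),\mb u^*(\mu),\mb E^*(\mu))$, normed in
$\R^p\times\mb L^2\times\mb L^2\times\Hc$. The last two entries are Lipschitz
functions of the first two.

\begin{lemma}\label{l:convex}
The function $V$ is Lipschitz. There are constants $\beta,\Lambda,C_0$ such
that $W(\mu):=V(\mu)+\Lambda|\mu|^2$ has the following property. If
$\mu=\sum_i\lambda_i\mu^i$ is a convex combination in $\PP$ and
$\varsigma=\sum_i\lambda_i|\mu^i-\mu|^2$, then
\begin{gather}
(1+\beta\varsigma)^{-1}\sum_i\lambda_i\mb j^*(\mu^i)\in\mb K(\mu),
\label{e:feas}\\
\sum_i\lambda_i\|\mb y(\mu^i)-\mb y(\mu)\|^2
\le C_0\Big(\sum_i\lambda_iW(\mu^i)-W(\mu)\Big).\label{e:jensen}
\end{gather}
In particular $W$ is convex. If $\epsilon$ is affine in $\mu$, one can take
$\beta=0$.
\end{lemma}

\begin{proof}
Since $B$ is convex and contains $\mb 0$, we have $tB+t'B=(t+t')B$ and
$tB\subset t'B$ for $0\le t\le t'$. Thus
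$(1+C|\mu-\nu|)^{-1}\mb j^*(\nu)\in\mb K(\mu)$, which gives
$V(\mu)\le V(\nu)+C|\mu-\nu|$. Taylor's formula gives
$\sum_i\lambda_i\epsilon(\mu^i)\le(1+\beta\varsigma)\epsilon(\mu)$, and
\eqref{e:feas} follows.

Write $\mb j=\mb j^*(\mu)$, $\mb j_i=\mb j^*(\mu^i)$ and $h_i=\mu^i-\mu$.
Expanding $f(\mb j_i,\mu^i)$ first in the parameter and then in the current, we
obtain
\begin{align*}
V(\mu^i)\ge V(\mu)&+(\nabla_{\mb j}f(\mb j,\mu),\mb j_i-\mb j)
+\nabla_\mu f(\mb j,\mu)\cdot h_i\\
&+\tfrac\gamma2\|\mb j_i-\mb j\|^2-C\|\mb j_i-\mb j\|\,|h_i|-C|h_i|^2 .
\end{align*}
Average with the weights $\lambda_i$. The term with $\nabla_\mu f$ vanishes. By
\eqref{e:feas} and the optimality of $\mb j$, the term with $\nabla_{\mb j}f$
is at least $-C\varsigma$. Young's inequality now yields
\[
\sum_i\lambda_iV(\mu^i)-V(\mu)\ge
\frac\gamma4\sum_i\lambda_i\|\mb j_i-\mb j\|^2-C'\varsigma .
\]
Since $\sum_i\lambda_i|\mu^i|^2-|\mu|^2=\varsigma$, the choice $\Lambda=C'+1$
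proves \eqref{e:jensen}.
\end{proof}

Let $L_W$ be a uniform bound for the Lipschitz constant of $W$, and set
$W=+\infty$ outside $\PP$. Every point of $\PP$ has a subgradient of norm at
most $L_W$. For $\xi\in\partial W(\nu)$ put
\[
d_\xi(\mu,\nu)=W(\mu)-W(\nu)-\xi\cdot(\mu-\nu)\ge0 .
\]
Apply \eqref{e:jensen} at the midpoint of $\mu$ and $\nu$, and bound $W$ there
from below by means of $\xi$. This gives the first of the inequalities
\begin{equation}\label{e:bregman}
\|\mb y(\mu)-\mb y(\nu)\|^2\le2C_0\,d_\xi(\mu,\nu),\qquad
\|\mb y(\mu)-\mb y(\nu)\|\le C|\mu-\nu|^{1/2}.
\end{equation}
The second follows by taking $|\xi|\le L_W$.

For $z\in\R^p$ let $\prox z$ be the minimizer of $W+\frac12|\cdot-z|^2$. Then
$\mu=\prox z$ if and only if $\xi=z-\mu\in\partial W(\mu)$. For two such
triples $(z,\mu,\xi)$ and $(z',\mu',\xi')$,
\begin{equation}\label{e:minty}
d_{\xi'}(\mu,\mu')+d_\xi(\mu',\mu)=(\xi-\xi')\cdot(\mu-\mu')
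\le\tfrac14|z-z'|^2 .
\end{equation}
By \eqref{e:bregman}, the map $z\mapsto\mb y(\prox z)$ is therefore Lipschitz.

\section{A certified reduced basis approach}\label{s:rb}

The last observation suggests sampling uniformly in $z$ rather than in $\mu$.
Fix an integer $R\ge L_W+2$, and let $1/\kappa$ be a positive integer.

\begin{algorithm}[ht]
\caption{Convex combination of snapshots}\label{alg}
\begin{algorithmic}
\STATE \textbf{Offline.} For each of the $N=(2R/\kappa+1)^p$ points $z^i$ of
$\kappa\mathbb Z^p\cap[-R,R]^p$, compute $\mu^i=\prox z^i$, $\xi^i=z^i-\mu^i$,
$W(\mu^i)$ and the snapshots $\mb j^*(\mu^i)$, $\mb E^*(\mu^i)$.
\STATE \textbf{Online.} Given $\mu\in\PP$, solve the linear program
\[
\overline W(\mu)=\min\Big\{\sum_i\lambda_iW(\mu^i)\ \Big|\ \lambda\ge0,\
\sum_i\lambda_i=1,\ \sum_i\lambda_i\mu^i=\mu\Big\}.
\]
\STATE Return an optimal $\lambda$, the value
$V_N=\overline W(\mu)-\Lambda|\mu|^2$ and the estimator
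\[
\Delta_N(\mu)=\overline W(\mu)-\max_i\big(W(\mu^i)+\xi^i\cdot(\mu-\mu^i)\big).
\]
\end{algorithmic}
\end{algorithm}

Each offline step is one optimization over the control and $p$ further scalars.
With $\varsigma$ as in Lemma~\ref{l:convex}, the weights $\lambda$ represent
\[
\mb u_N=\frac{\sum_i\lambda_i\mb j^*(\mu^i)}{(1+\beta\varsigma)\epsilon(\mu)},
\qquad \mb E_N=\sum_i\lambda_i\mb E^*(\mu^i),\qquad
s_N=\sum_i\lambda_is(\mu^i).
\]
Computing $\lambda$, $V_N$, $s_N$ and $\Delta_N$ takes only $(2p+2)N$ stored
numbers and no function of $\mb x$.

\begin{theorem}\label{t:method}
Under Assumption~\ref{a:data}, Algorithm~\ref{alg} is well defined. For every
$\mu\in\PP$ we have $\mb u_N\in\mb U_{ad}(\mu)$ and
\begin{gather*}
\|\mb u^*(\mu)-\mb u_N\|+\|\mb E^*(\mu)-\mb E_N\|_{\mb H(\mb{curl};\Omega)}
+|s(\mu)-s_N|\le C\Delta_N(\mu)^{1/2},\\
0\le V_N-V(\mu)\le\Delta_N(\mu)\le p\kappa^2/8\le CN^{-2/p}.
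\end{gather*}
\end{theorem}

\begin{proof}
If $z_q\ge R$, then $W+\frac12|\cdot-z|^2$ is nonincreasing in $\mu_q$ on
$\PP$, so $(\prox z)_q=2$. Likewise $(\prox z)_q=1$ if $z_q\le-R$. Hence the
vertices of $\PP$ are among the $\mu^i$, and the linear program is feasible.
Moreover, clipping the coordinates of $z$ to $[-R,R]$ changes the objective
only by a constant on the face that contains both minimizers. Thus $\prox z'$
is one of the $\mu^i$ for every $z'\in\kappa\mathbb Z^p$.

Convexity gives $0\le\overline W(\mu)-W(\mu)\le\Delta_N(\mu)$. Admissibility is
\eqref{e:feas}. The error bound follows from \eqref{e:jensen}, which also gives
$\varsigma\le\min(p,C_0\Delta_N(\mu))$.

It remains to bound $\Delta_N$. Take $\xi\in\partial W(\mu)$ with
$|\xi|\le L_W$. Then $\mu+\xi\in[-R,R]^p$ is within $\kappa\sqrt p/2$ of some
$z^i$, and \eqref{e:minty} gives
\[
W(\mu)-W(\mu^i)-\xi^i\cdot(\mu-\mu^i)\le p\kappa^2/16 .
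\]
Next, linear programming duality provides $\zeta\in\R^p$ with
$\overline W(\mu)=\zeta\cdot\mu+\min_i(W(\mu^i)-\zeta\cdot\mu^i)$. Let $\nu$
minimize $W(\nu)-\zeta\cdot\nu$, so that $\zeta\in\partial W(\nu)$. Let $z'$ be
a point of $\kappa\mathbb Z^p$ nearest to $\nu+\zeta$, and let
$\mu^k=\prox z'$. By \eqref{e:minty},
\[
W(\mu^k)-\zeta\cdot\mu^k\le W(\nu)-\zeta\cdot\nu+p\kappa^2/16
\le W(\mu)-\zeta\cdot\mu+p\kappa^2/16 .
\]
Hence $\overline W(\mu)-W(\mu)\le p\kappa^2/16$. Adding the two bounds gives
$\Delta_N\le p\kappa^2/8$, and $\kappa\le3RN^{-1/p}$.
\end{proof}

\section{Universality of material layouts}\label{s:univ}

We now work in the setting of Definition~\ref{d:layout} and write
$|\mu|_*=|\mu|/\sqrt p$. The mechanism is as follows. A thin sheet of low
permittivity has almost no effect on the state equation or on the cost. The box
constraint, however, limits the flux through the sheet, and Gauss's law passes
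this limit on to the surrounding volume. Many linear inequalities can thus be
imposed on the current using almost no volume.

Call an affine function $\ell:\PP\to[1,2]$ with slopes
$\theta_1,\dots,\theta_p\ge0$ a \emph{mixture}. With
$\theta_{p+1}=2-\ell(2,\dots,2)$ and $\theta_{p+2}=\ell(1,\dots,1)-1$ we have
\[
\ell(\mu)=\sum_{q=1}^{p+2}\theta_q\mu_q,\qquad\theta_q\ge0,\qquad
\sum_{q=1}^{p+2}\theta_q=1 .
\]
So $\ell$ is the mean permittivity of the materials taken in the volume
fractions $\theta_q$. We need two auxiliary results.

\begin{lemma}\label{l:barrier}
Let $\mathcal S\subset\PP$ be finite. For each $\nu\in\mathcal S$, let
$\mb v_\nu\in\mb Z$ be Lipschitz with values in $[1,2]^3$, let
$\mb g_\nu:\overline\Omega\to(0,\infty)^3$ be continuous, and let $\ell_\nu$ be
continuous on $\overline\Omega\times\PP$ with every $\ell_\nu(\mb x;\cdot)$ a
mixture. Suppose that for all $\mb x\in\Omega$ and $\mu,\nu\in\mathcal S$,
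\begin{equation}\label{e:compat}
\mb g_\nu(\mb x)\cdot\mb v_\mu(\mb x)\le
|\mb g_\nu(\mb x)|_1\,\ell_\nu(\mb x;\mu),
\quad\text{with equality if }\mu=\nu .
\end{equation}
Then for every $\eta>0$ there is a layout such that, for all
$\nu\in\mathcal S$,
\begin{equation}\label{e:barrier}
|\Omega\setminus\Omega_{p+2}|\le\eta,\qquad
\dist(\mb v_\nu,\mb K(\nu))\le\eta,\qquad
\sup_{\mb j\in\mb K(\nu)}(\mb g_\nu,\mb j-\mb v_\nu)\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
Put $\mb e=(1,1,1)$ and $\mb b=(1,-1,0)/\sqrt2$, and fix $\vartheta\in(0,1)$.

\emph{Step 1: freezing the coefficients.} Divide $\Omega$ into congruent open
cubes $Q$ with centres $\mb x_Q$. For each of the $I$ indices $i=(Q,\nu)$ put
\[
\mb n_i=\mb g_\nu(\mb x_Q)/|\mb g_\nu(\mb x_Q)|_1,\qquad
\ell_i=\ell_\nu(\mb x_Q;\cdot).
\]
Note that $\mb n_i\cdot\mb e=|\mb n_i|_1=1$. Take the cubes so small that
$\big|\mb g_\nu/|\mb g_\nu|_1-\mb n_i\big|_1\le\vartheta$ on $Q$ and
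$|\ell_\nu-\ell_i|\le\vartheta$ on $Q\times\PP$. By \eqref{e:compat},
\begin{equation}\label{e:frozen}
0<\mb n_i\cdot\mb v_\mu\le(1+3\vartheta)\ell_i(\mu)
\quad\text{on }Q,\text{ for all }\mu\in\mathcal S .
\end{equation}

\emph{Step 2: the layout.} Let $m$ be a large integer. Below, $O(\cdot)$ refers
to $m\to\infty$ with the choices of Step 1 fixed. For shifts $o_i\in[0,1)$
define
\[
d_i(\mb x)=\dist\big(\mb n_i\cdot\mb x,\ (o_i+\mathbb Z)/m\big),\qquad
\pi_i=\tfrac12m^3\,1_{\{d_i<m^{-4}\}} .
\]
If the shifts are independent and uniform, then $\pi_i(\mb x)$ has mean one and
the event $d_k(\mb x)\le2m^{-2}$ has probability $4/m$. We can therefore fix
shifts with
\begin{equation}\label{e:cross}
\sum_{i\ne k}\int_\Omega\pi_i\,1_{\{d_k\le2m^{-2}\}}\le4I^2/m .
\end{equation}
For $i=(Q,\nu)$ let
$\varrho_i=\min\{\dist(\cdot,\R^3\setminus Q),\ \min_{k\ne i}d_k\}$. The
functions $d_i$ and $\varrho_i$ are $1$-Lipschitz. Set
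\[
S_i=\{d_i<m^{-4},\ \varrho_i>2m^{-2}\}\ \subset\
T_i=\{d_i<2m^{-4},\ \varrho_i>m^{-2}\}\ \subset\ Q .
\]
The $T_i$ have measure $O(m^{-3})$. They are pairwise disjoint, because
$d_k>m^{-2}\ge2m^{-4}$ on $T_i$ for $k\ne i$.

Let $\epsilon_i(\mb x;\mu)$ be the permittivity of a laminate that depends only
on $\mb b\cdot\mb x$, has period $m^{-5}$, and contains the materials in the
volume fractions of $\ell_i$. Fill each $S_i$ with this laminate, and the rest
of $\Omega$ with the material of permittivity $2$. This is a layout, and the
first bound in \eqref{e:barrier} holds for large $m$.

\emph{Step 3: the prescribed currents pass.} Fix $\mu\in\mathcal S$, omit it
from the notation, and write $\mb v=\mb v_\mu$. Define
\begin{gather*}
\lambda_i=(\mb n_i\cdot\mb v)/\ell_i,\qquad
\mb w_i=\lambda_i\ell_i\mb e-\mb v,\\
\chi_i=\min\{1,(m^2\varrho_i-1)_+\},\qquad
\tilde\chi_i=\min\{1,(2-m^4d_i)_+\}.
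\end{gather*}
Let $\zeta_i$ be a function of $\mb n_i\cdot\mb x$ and $\omega_i$ a function of
$\mb b\cdot\mb x$, both Lipschitz and zero at the origin, with
\[
\nabla\zeta_i=1_{\{d_i<2m^{-4}\}}\mb n_i,\qquad
\nabla\omega_i=(\epsilon_i-\ell_i)\mb b .
\]
On $\Omega$ we have $\zeta_i=O(m^{-3})$ and $\omega_i=O(m^{-5})$. The field
\[
\widehat{\mb j}=\mb v+\sum_i\nabla\times\Big(
\chi_i\zeta_i\frac{\mb w_i\times\mb n_i}{|\mb n_i|^2}
+\chi_i\tilde\chi_i\lambda_i\omega_i\,\mb e\times\mb b\Big)
\]
belongs to $\mb Z$. Since $|\nabla\chi_i|\le m^2$ and
$|\nabla\tilde\chi_i|\le m^4$, every term of the curls in which neither
$\zeta_i$ nor $\omega_i$ is differentiated is $O(1/m)$ in $L^\infty$. Since
$\mb w_i\perp\mb n_i$ and $\mb e\perp\mb b$, the remaining terms are
\[
\chi_i1_{\{d_i<2m^{-4}\}}\mb w_i
+\chi_i\tilde\chi_i\lambda_i(\epsilon_i-\ell_i)\mb e .
\]
Up to $O(1/m)$, the field $\widehat{\mb j}$ thus equals $\mb v$ outside
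$\bigcup_iT_i$, and on $T_i$ it equals
\[
(1-\chi_i)\mb v+\chi_i\lambda_i
\big((1-\tilde\chi_i)\ell_i+\tilde\chi_i\epsilon_i\big)\mb e .
\]
By \eqref{e:frozen} this vector lies in $2(1+3\vartheta)B$. On $S_i$ both
cutoffs equal one, and it is
$\lambda_i\epsilon_i\mb e\in(1+3\vartheta)\epsilon_iB$. Hence
$\widehat{\mb j}/(1+4\vartheta)\in\mb K(\mu)$ for large $m$. Also
$\|\widehat{\mb j}-\mb v\|=O(1/m)$, so that
$\dist(\mb v,\mb K(\mu))\le C\vartheta+O(1/m)$ with an absolute constant $C$.

\emph{Step 4: larger fluxes are blocked.} Let $i=(Q,\nu)$,
$\mb j\in\mb K(\nu)$ and $0\le\varphi\in C_c^1(Q)$. All permittivities are now
evaluated at $\nu$. As a function of $\mb n_i\cdot\mb x$, the weight $\pi_i$
has period $1/m$ and mean one. Hence $(1-\pi_i)\mb n_i=\nabla h_i$ for a
Lipschitz function with $|h_i|\le1/m$. Test $\nabla\cdot\mb j=0$ with
$\varphi h_i$ and use $\mb n_i\cdot\mb j\le\epsilon$. This gives, uniformly in
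$\mb j$,
\begin{equation}\label{e:flux}
\int\varphi\,\mb n_i\cdot\mb j=\int\varphi\pi_i\,\mb n_i\cdot\mb j+O(1/m)
\le\int\varphi\pi_i\epsilon+O(1/m).
\end{equation}
By \eqref{e:cross}, replacing $\epsilon$ by $\epsilon_i$ in the last integral
costs $O(1/m)$. The function $\varphi\pi_i$ has jumps of size $O(m^3)$ on
$O(m)$ planes, and its total variation is $O(m^4)$. Integration by parts gives
\[
\int\varphi\pi_i(\epsilon_i-\ell_i)
=\int\varphi\pi_i\,\mb b\cdot\nabla\omega_i=O(1/m).
\]
The equality in \eqref{e:flux} also holds for the constant field $\mb e$, so
$\int\varphi\pi_i=\int\varphi+O(1/m)$. Altogether,
\[
\int\varphi\,\mb n_i\cdot\mb j\le\ell_i(\nu)\int\varphi+O(1/m).
\]
Choose $\varphi$ within $\vartheta|Q|$ of $|\mb g_\nu|_1$ in $L^1(Q)$ and sum
over $Q$. By Step 1 and the equality in \eqref{e:compat},
\[
(\mb g_\nu,\mb j)\le\int_\Omega|\mb g_\nu|_1\ell_\nu(\cdot;\nu)
+C\vartheta+O(1/m)=(\mb g_\nu,\mb v_\nu)+C\vartheta+O(1/m),
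\]
where $C$ depends only on $\max|\mb g_\nu|$. Choosing first $\vartheta$ and
then $m$ proves the lemma.
\end{proof}

Next we construct currents that carry a prescribed output. Let
$A:\mb Z\to\mb X$ be the solution operator $\mb j\mapsto\mb E_0$ of
\eqref{e:weak}. It is self-adjoint on $\mb Z$. For $\epsilon\equiv2$ the cost
and its gradient are
\[
f_0(\mb j)=\|A\mb j\|^2+\alpha\|\mb j/2-\mb u_d\|^2,\qquad
\nabla f_0(\mb j)=2A^2\mb j+\alpha(\mb j/2-\mb u_d).
\]
We call $\phi,\psi:\PP\to[-1,1]$ a \emph{target pair} if $\psi$ is convex and
\[
|\phi(\mu)-\phi(\nu)|\le|\mu-\nu|_*,\qquad
|\psi(\mu)-\psi(\nu)|\le p^{-1}|\mu-\nu|_1\qquad(\mu,\nu\in\PP).
\]
The difficulty is that $\phi$ is only Lipschitz, whereas \eqref{e:compat} asks
for an affine function of $\mu$ that touches $\mb g_\nu\cdot\mb v_\mu$ from
above, at every point $\mb x$. We overcome it by letting $\phi$ move the
current only in a direction that is pointwise orthogonal to $\nabla f_0$.

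\begin{lemma}\label{l:target}
There are $c_0,C>0$, $s_0\in\R$ and subspaces $\mb Z_n\subset\mb Z$ of
dimension at most $3n$, depending only on $\alpha$, and a quadratic polynomial
$V_0$, depending only on $\alpha$ and $p$, with the following property. For
every target pair there is a Lipschitz map $\PP\ni\mu\mapsto\mb v_\mu\in\mb Z$
such that
\[
\int_\Omega(A\mb v_\mu)_1=s_0+c_0\phi(\mu),\qquad
f_0(\mb v_\mu)=V_0(\mu)+c_0\psi(\mu),\qquad
\dist(\mb v_\mu,\mb Z_n)\le C2^{-n}.
\]
Moreover, with $\mb g_\nu=-\nabla f_0(\mb v_\nu)$ and suitable $\ell_\nu$, the
hypotheses of Lemma~\ref{l:barrier} hold for every finite
$\mathcal S\subset\PP$.
\end{lemma}

\begin{proof}
\emph{Step 1: a three-parameter family of currents.} Let $\mathcal L$ be the
inverse of $-\Delta$ on $\Sigma=(0,1)^2$ with Dirichlet conditions. The sine
series shows that $\mathcal L^2:L^2(\Sigma)\to C^1(\overline\Sigma)$ is
bounded. The maximum principle gives $0<\mathcal L1\le1/8$ in $\Sigma$. For
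functions $a_1,a_2,a_3$ on $\Sigma$ put
\[
[a_1,a_2,a_3]=\big(a_1(x_2,x_3),\,a_2(x_3,x_1),\,a_3(x_1,x_2)\big)\in\mb Z .
\]
The field $[\mathcal La_1,\mathcal La_2,\mathcal La_3]$ is divergence-free and
has zero tangential trace, and its double curl is $[a_1,a_2,a_3]$. So it equals
$A[a_1,a_2,a_3]$, and
\[
-\nabla f_0([a_1,a_2,a_3])=[g(a_1),g(a_2),g(a_3)],\qquad
g(a):=1+\alpha(1-a/2)-2\mathcal L^2a .
\]
We have $g(3/2)\ge1-3/64$. Therefore $a\mapsto1/g(a)$ is holomorphic near the
constant $3/2$ in the complex Banach algebra $C^1(\overline\Sigma)$. By Picard
iteration, the problem
\begin{equation}\label{e:ode}
g(a(t))\,a'(t)=1,\qquad a(0)=3/2,
\end{equation}
has a holomorphic solution near a disc $|t|\le2t_0$, which is real for real
$t$. Take $t_0\le1$ small enough. Then there is $C_1\ge1$ such that, pointwise
on $\overline\Sigma$ and for all $t,t'\in[-t_0,t_0]$,
\begin{equation}\label{e:taylor}
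g(a(t))\ge\tfrac12,\qquad|a(t)-\tfrac32|\le\tfrac18,\qquad
g(a(t))\big(a(t')-a(t)\big)\le t'-t+C_1|t'-t|^2 .
\end{equation}

Put $\mb v(t_1,t_2,t_3)=[a(t_1),a(t_2),a(t_3)]$ for $t_k\in[-t_0,t_0]$. By
\eqref{e:ode},
\begin{equation}\label{e:cost}
f_0(\mb v(t_1,t_2,t_3))=f_0(\mb v(0,0,0))-t_1-t_2-t_3 .
\end{equation}
Let $\mb Z_n$ be spanned by the first $n$ Taylor coefficients of $a$, placed in
each of the three slots. By Cauchy's estimates, all these currents are within
$C2^{-n}$ of $\mb Z_n$. The mean of $(A\mb v)_1$ is $S(t_1)$, where
$S(t)=\int_\Sigma a(t)\mathcal L1$. Since $a'>0$, there is $c_1\in(0,1]$ with
$S'\ge c_1$ on $[-t_0,t_0]$.

\emph{Step 2: inserting the targets.} Set
$\tau=\min\{t_0/8,\,1/(26C_1)\}$, $c_0=c_1\tau$, $s_0=S(0)$ and
\[
G(\mu)=\frac\tau p\sum_{q=1}^p(5\mu_q-\mu_q^2)-c_0\psi(\mu).
\]
At each $\nu\in\PP$, the function $\psi$ has a subgradient with entries in
$[-1/p,1/p]$, and $5-2\nu_q\in[1,3]$. Hence there is
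$\xi_\nu\in[0,4\tau/p]^p$ with
\begin{equation}\label{e:concave}
G(\mu)-G(\nu)\le\xi_\nu\cdot(\mu-\nu)-\tau|\mu-\nu|_*^2\qquad(\mu\in\PP).
\end{equation}
Also $|G|\le7\tau$, and $G$ is $4\tau$-Lipschitz for $|\cdot|_*$. Define
\[
t_1(\mu)=S^{-1}(s_0+c_0\phi(\mu)),\qquad t_2=G-t_1,\qquad
\mb v_\mu=\mb v(t_1(\mu),t_2(\mu),0).
\]
Then $|t_1|\le\tau$ and $|t_2|\le8\tau\le t_0$, and the Lipschitz constants of
$t_1$ and $t_2$ are at most $\tau$ and $5\tau$. The first identity of the lemma
holds by construction. The second follows from \eqref{e:cost}, with
$V_0(\mu)=f_0(\mb v(0,0,0))-\frac\tau p\sum_q(5\mu_q-\mu_q^2)$.

\emph{Step 3: the mixtures.} By \eqref{e:taylor} and \eqref{e:concave}, at
every point of $\Omega$,
\[
\mb g_\nu\cdot(\mb v_\mu-\mb v_\nu)
\le G(\mu)-G(\nu)+26C_1\tau^2|\mu-\nu|_*^2\le\xi_\nu\cdot(\mu-\nu).
\]
Thus \eqref{e:compat} holds with
\[
\ell_\nu(\mb x;\mu)=
\frac{\mb g_\nu(\mb x)\cdot\mb v_\nu(\mb x)}{|\mb g_\nu(\mb x)|_1}
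+\frac{\xi_\nu\cdot(\mu-\nu)}{|\mb g_\nu(\mb x)|_1}.
\]
The first quotient lies in $[11/8,13/8]$. The second has modulus at most
$4\tau/(3/2)\le1/3$, and its slopes are nonnegative. Hence
$\ell_\nu(\mb x;\cdot)$ is a mixture.
\end{proof}

We can now prove the main result of this section. As in \cite{AQ}, the adjoint
state $\mb F^*(\mu)$ of a layout solves \eqref{e:state} with $\mb E^*(\mu)$ in
place of $\mb u$.

\begin{theorem}\label{t:univ}
Let $\alpha>0$, and let $c_0,s_0,V_0$ be as in Lemma~\ref{l:target}. There are
$C>0$ and subspaces $\mb Y_n\subset\mb L^2(\Omega)\times\Hc^2$ of dimension at
most $3n$, depending only on $\alpha$, with the following property. For every
$p\ge1$, every target pair $(\phi,\psi)$ and every $\eta>0$, there is a layout
such that for all $\mu\in\PP$ and $n\ge1$,
\begin{gather*}
|s(\mu)-s_0-c_0\phi(\mu)|\le\eta,\qquad
|V(\mu)-V_0(\mu)-c_0\psi(\mu)|\le\eta,\\
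\dist\big((\mb u^*,\mb E^*,\mb F^*)(\mu),\mb Y_n\big)\le C2^{-n}+\eta .
\end{gather*}
\end{theorem}

\begin{proof}
Let $\eta\le1$ and let $\mathcal S$ be a finite $\eta$-net of $\PP$. Take the
layout that Lemma~\ref{l:barrier} gives for the currents of
Lemma~\ref{l:target}.

For $\mb w\in\mb L^2(\Omega)$ put $\Pi_\mu\mb w=\mb w-\nabla\varphi$, where
$\varphi\in H^1_0(\Omega)$ is chosen so that
$\epsilon(\mu)\Pi_\mu\mb w\in\mb Z$. By \eqref{e:weak}, the state of a current
$\mb j$ is $\Pi_\mu A\mb j$. If $\mb w\in\mb Z$ is bounded, then
$(\epsilon\nabla\varphi,\nabla\varphi)=((\epsilon-2)\mb w,\nabla\varphi)$, and
so
\begin{equation}\label{e:thin}
\|\Pi_\mu\mb w-\mb w\|\le\|(\epsilon-2)\mb w\|
\le\eta^{1/2}\|\mb w\|_{L^\infty}.
\end{equation}
The fields $\mb v_\mu$, $A\mb v_\mu$ and $A^2\mb v_\mu$ are uniformly bounded,
by the maximum principle. For $\mb w\in\mb Z$ we have
\[
(\nabla_{\mb j}f(\mb v_\mu,\mu),\mb w)
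=(\epsilon\Pi_\mu A\mb v_\mu,A\mb w)
+\alpha(\mb v_\mu/\epsilon-\mb u_d,\mb w).
\]
Together with \eqref{e:thin}, this gives
$\|\nabla_{\mb j}f(\mb v_\mu,\mu)+\mb g_\mu\|\le C\eta^{1/2}$.

Let $\nu\in\mathcal S$ and $\mb j=\mb j^*(\nu)$. By \eqref{e:barrier} there is
$\widehat{\mb j}\in\mb K(\nu)$ within $\eta$ of $\mb v_\nu$. Strong convexity,
the optimality of $\mb j$ and the last bound in \eqref{e:barrier} yield
\begin{equation}\label{e:pinned}
\begin{aligned}
\tfrac\alpha2\|\mb j-\mb v_\nu\|^2
&\le(\nabla_{\mb j}f(\mb j,\nu)-\nabla_{\mb j}f(\mb v_\nu,\nu),
\mb j-\mb v_\nu)\\
&\le(\nabla_{\mb j}f(\mb j,\nu),\widehat{\mb j}-\mb v_\nu)
+(\mb g_\nu,\mb j-\mb v_\nu)+C\eta^{1/2}\le C\eta^{1/2}.
\end{aligned}
\end{equation}
The H\"older bound in \eqref{e:bregman} is uniform over layouts, and
$\mb v_\mu$ is Lipschitz in $\mu$. Hence
$\|\mb j^*(\mu)-\mb v_\mu\|\le C_p\eta^{1/4}$ for all $\mu\in\PP$.

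Now $\mb u^*=\mb j^*/\epsilon$, $\mb E^*=\Pi_\mu A\mb j^*$ and
$\mb F^*=\Pi_\mu A(\epsilon\mb E^*)$, and $\Pi_\mu$ preserves curls. By
\eqref{e:thin}, this triple is within $C_p\eta^{1/4}$ of
$(\mb v_\mu/2,A\mb v_\mu,2A^2\mb v_\mu)$, and $V(\mu)$ is within
$C_p\eta^{1/4}$ of $f_0(\mb v_\mu)$. Put
$\mb Y_n=\{(\mb w/2,A\mb w,2A^2\mb w)\mid\mb w\in\mb Z_n\}$. Since $\eta$ was
arbitrary, the theorem follows from Lemma~\ref{l:target}.
\end{proof}

\section{Complexity of the online stage}\label{s:mem}

We use two classical entropy bounds. Consider the functions on a cube in $\R^p$
whose modulus and Lipschitz constant are below given bounds. In the uniform
norm this class contains a $\delta$-net with at most $2^{C\delta^{-p}}$
elements \cite{KT}. Its subclass of convex functions contains one with at most
$2^{C\delta^{-p/2}}$ elements \cite{Bron}.

\begin{theorem}\label{t:mem}
For every $\alpha>0$ there is $c>0$, independent of $p$, such that the class of
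layouts satisfies, for $0<\delta\le c$,
\[
(c/\delta)^p\le b_s(\delta)\le C_p\,\delta^{-p},\qquad
(c/\delta)^{p/2}\le b_V(\delta)\le C_p\,\delta^{-p/2}.
\]
The upper bounds hold for the class of all problems and outputs that satisfy
Assumption~\ref{a:data} with given $\Omega,B,\alpha,L$, and $C_p$ depends only
on these and on $p$. The lower bounds hold already for the layouts whose
optimal triples $(\mb u^*,\mb E^*,\mb F^*)$ all lie within $\delta$ of one
fixed space of dimension $O(\log(1/\delta))$, independent of $p$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $c=c_0/400$. For $0<r\le1$ let $\mathcal S$ be a
maximal subset of $\PP$ with mutual distances at least $r$ in $|\cdot|_*$. A
ball of radius $r$ in this norm has volume at most
$(\sqrt{2\pi e}\,r)^p\le(5r)^p$. Hence $|\mathcal S|\ge(5r)^{-p}$.

For the output take $r=4\delta/c_0$. Given $\mathcal T\subset\mathcal S$, put
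$\phi=r/2$ on $\mathcal T$ and $\phi=-r/2$ on
$\mathcal S\setminus\mathcal T$. This function is $1$-Lipschitz for
$|\cdot|_*$, and it extends to $\PP$ with the same bound and constant. Apply
Theorem~\ref{t:univ} with $\psi=0$ and $\eta=\delta/2$. The resulting layout has
\begin{equation}\label{e:shatter}
s\ge s_0+\tfrac32\delta\ \text{ on }\mathcal T,\qquad
s\le s_0-\tfrac32\delta\ \text{ on }\mathcal S\setminus\mathcal T .
\end{equation}
Different sets $\mathcal T$ therefore require different strings, and
$b_s(\delta)\ge|\mathcal S|\ge(c_0/(20\delta))^p$.

For the cost take $r^2=16\delta/c_0$, $\phi=0$ and
\[
\psi(\mu)=\tfrac14\max_{\nu\in\mathcal S}
\big(|\mu|_*^2-|\mu-\nu|_*^2-r^21_{\{\nu\notin\mathcal T\}}\big).
\]
This is a maximum of affine functions with slopes $\nu_q/(2p)\le1/p$ and values
in $[-1,1]$, so $(\phi,\psi)$ is a target pair. At $\nu\in\mathcal S$, the
value $c_0\psi(\nu)$ equals $c_0|\nu|_*^2/4$ if $\nu\in\mathcal T$ and is
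smaller by $4\delta$ otherwise. As before,
$b_V(\delta)\ge|\mathcal S|\ge(c/\delta)^{p/2}$. In both cases the optimal
triples are within $\delta$ of $\mb Y_n$ as soon as $C2^{-n}\le\delta/2$.

\emph{Upper bounds.} The bound for $b_V$ follows from Lemma~\ref{l:convex} and
\cite{Bron}. For the output, \eqref{e:bregman} and \eqref{e:minty} show that
$\Phi=s\circ\prox$ is bounded and Lipschitz, uniformly over the class. Store a
function $\widetilde\Phi$ within $\delta$ of $\Phi$ on $[-R,R]^p$. Store also a
convex $L_W$-Lipschitz function $\widetilde W$ within $\delta^2$ of $W$ on
$\PP$. Each takes $C_p\delta^{-p}$ bits.

Given $\mu$, the online stage picks $\xi\in\partial\widetilde W(\mu)$ with
$|\xi|\le L_W$, sets $z=\mu+\xi\in[-R,R]^p$ and returns $\widetilde\Phi(z)$.
Let $\nu=\prox z$. Since $\mu$ minimizes $\widetilde W+\frac12|\cdot-z|^2$ over
$\PP$,
\[
d_{z-\nu}(\mu,\nu)+\tfrac12|\mu-\nu|^2
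=W(\mu)+\tfrac12|\mu-z|^2-W(\nu)-\tfrac12|\nu-z|^2\le2\delta^2 .
\]
By \eqref{e:bregman}, $|s(\mu)-\Phi(z)|=|s(\mu)-s(\nu)|\le C\delta$. Rescaling
$\delta$ completes the proof.
\end{proof}

\begin{remark}
Storing real numbers does not remove the obstruction. Suppose a fixed online
program for the output holds $M$ real numbers that depend on the layout, and
uses at most $T$ arithmetic operations and comparisons per query. The sets on
which its answer exceeds $s_0$ form a class of VC dimension $O(MT)$ \cite{GJ}.
By \eqref{e:shatter}, accuracy $\delta\le c$ for all layouts forces
$MT\ge c'(c/\delta)^p$ with an absolute constant $c'>0$.
\end{remark}

\begin{remark}
The lower bounds are worst-case statements, and the hard layouts depend on
$\delta$ and $p$. They also hold for the edge element problem $(\mathbb P_h)$
of \cite{AQ} once $h$ is small enough, depending on $\delta$ and $p$. Indeed,
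the proof uses finitely many layouts and parameters, with a margin of
$\delta/2$. For each of them the admissible states form a compact subset of
$\Hc$. By quasi-optimality the discrete costs converge uniformly on
$\mb K(\mu)$, so the optimal values and outputs converge. Consequently the
reduced problem of \cite{AQ}, on spaces of dimension $n$ that achieve accuracy
$\delta/2$, has no mesh-independent online evaluation of accuracy $\delta/2$
for all layouts with fewer than $(c/\delta)^p$ bits, however small $n$ is.
\end{remark}

Finally we remove one constraint at a time. If Gauss's law is not imposed on
the control, we read \eqref{e:state} in the usual mixed form, with a multiplier
$\epsilon\nabla\varphi$, $\varphi\in H^1_0(\Omega)$, in the first equation.
Extend $A$ by zero on $\mb Z^\perp$. The state is then $\mathcal A_\mu\mb j$,
where $\mathcal A_\mu=\Pi_\mu A\Pi_\mu^*$.

\begin{theorem}\label{t:both}
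Consider the class of layouts, and let $0<\delta\le1/2$.
\begin{enumerate}
\item[(i)] If the box constraint is dropped, then
$b_s(\delta)\le C_p\log^{p+1}(1/\delta)$.
\item[(ii)] If instead the constraint $\nabla\cdot(\epsilon\mb u)=0$ is
dropped, then $b_s(\delta)\le C_p\delta^{-\theta}$, where $\theta$ is an
absolute constant.
\end{enumerate}
Here $C_p$ depends only on $\alpha$ and $p$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the orthogonal projection onto $\nabla H_0^1(\Omega)$. Since
$|1-\epsilon/2|\le1/2$,
\begin{equation}\label{e:neumann}
\Pi_\mu=\mathrm{Id}-\sum_{k\ge0}\big(\Gamma(1-\epsilon/2)\big)^k\,
\Gamma\epsilon/2 .
\end{equation}
So $\Pi_\mu$ and $\Pi_\mu^*$ have bounded holomorphic extensions to a complex
neighbourhood of $\PP$. Here and below, neighbourhoods and bounds do not depend
on the layout.

(i) The optimal current solves a linear equation in $\mb Z$. Its operator is
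holomorphic in $\mu$ and at least $\alpha/2$ on $\PP$, hence uniformly
invertible on a smaller neighbourhood. There $s$ is holomorphic and bounded.
Its tensor Chebyshev series, cut at degree $C_p\log(1/\delta)$ in each
variable, has error at most $\delta/2$; cf.\ \cite{CD}. It suffices to store
each coefficient with $C_p\log(1/\delta)$ bits.

(ii) We first pass to finite dimension. On the cube the $k$th eigenvalue of $A$
is $O(k^{-2/3})$. Apply \eqref{e:neumann}, cut after $O(\log(1/\delta))$ terms,
to the first $O(\delta^{-3/2})$ eigenfields. The coefficients of the resulting
polynomials in $\mu$ span a space of dimension
\[
n\le C_p\,\delta^{-3/2}\log^p(1/\delta).
\]
Identify it with $\R^n$ through an orthonormal basis $\mb w_1,\dots,\mb w_n$,
and let $P$ be the orthogonal projection onto it. Then
$\|(\mathrm{Id}-P)\mathcal A_\mu\|\le C\delta$. As $\mathcal A_\mu$ is
self-adjoint and the cost is strongly convex, replacing $\mathcal A_\mu$ by
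$\mathcal A_\mu P$ changes the optimal current and the output by $O(\delta)$.

After this replacement the tracking term is $\frac12a\cdot M_\mu a$ and the
output is $l_\mu\cdot a$, where $a=P\mb j$. The matrix $M_\mu\ge0$ and the
vector $l_\mu$ are uniformly bounded and holomorphic. We store their entries to
accuracy $\delta/n$ as in (i). Define
\[
\mb J(y,\mu)=\epsilon(\mu)\proj_B\Big(\mb u_d-\alpha^{-1}\sum_ky_k\mb w_k\Big),
\qquad H(y,\mu)=P\mb J(y,\mu).
\]
The optimality condition is $a=H(M_\mu a,\mu)$. Suppose $a'$ solves this
equation with residual $r$. Then $\mb J(M_\mu a',\mu)$ is the exact minimizer
once $M_\mu r\cdot P\mb j$ is added to the cost, and so $|a'-a|\le C|r|$.
Moreover $H$ is $(2/\alpha)$-Lipschitz in $y$. It is therefore enough to store
$H$ to accuracy $\delta$ on $\{|y|\le C\}\times\PP$. The online stage can then
use any $a'$ in a fixed ball whose computed residual is $O(\delta)$, and $a$
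itself is such a vector.

To store $H$ we use weighted sampling as in \cite{CM}. Put
$\omega=(\frac12+\frac1{2n}\sum_k|\mb w_k|^2)^{-1/2}$ and
$\widehat{\mb w}_k=\omega\mb w_k$. Then $\omega^{-2}$ is a probability density,
and with respect to it
\[
H_i(y,\mu)=\mathbb E\Big[\epsilon(\mu)\,\widehat{\mb w}_i\cdot
\proj_{\omega B}\Big(\omega\mb u_d-\alpha^{-1}\sum_ky_k\widehat{\mb w}_k\Big)
\Big].
\]
We have $\omega\le\sqrt2$ and $|\widehat{\mb w}_k|\le\sqrt{2n}$. Hence the
integrand is bounded, and Lipschitz in $(y,\mu,\omega,\widehat{\mb w})$, with
constants polynomial in $n$. Apply Hoeffding's inequality on a net of
$(C_pn/\delta)^{O(n+p)}$ points $(y,\mu)$. It shows that some quadrature with
$C_p(n/\delta)^{O(1)}$ equally weighted nodes approximates $H$ uniformly within
$\delta/2$. For each node we store the material index and the values $\omega$,
$\widehat{\mb w}_k$, rounded to $C_p\log(n/\delta)$ bits. The total is
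$C_p(n/\delta)^{O(1)}$ bits, with an absolute exponent. Since
$n\le C_p\delta^{-2}$, this proves (ii).
\end{proof}

\end{document}
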